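# Where a Feasible Direction Subgradient Algorithm Can Jam on a Nondifferentiable Convex Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Chatelon, Hearn and Lowe showed that their feasible direction subgradient algorithm can jam, that is, converge to a nonstationary point, when a constraint is not differentiable. We determine the points at which this can happen, for one convex constraint with a bounded feasible set and a Slater point. The answer depends only on the tangent cone $K$ at the point and its dual cone $K^*$.

Some objective of their class makes the algorithm jam there if and only if the dimension is at least three, $K$ is not a half-space, and $K\not\subset K^*$. If the enlarged subgradient set of the objective is required to be continuous at the point, jamming is possible if and only if the medial axis of $K$ is not contained in $K^*$. When the constraint function is the signed distance, the second criterion is also exact for differentiable convex objectives.

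The criterion is evaluated for several families of cones.

## 1. Introduction

We study the algorithm of Chatelon, Hearn and Lowe [1] for the problem

$$(P)\qquad \min_{x\in C}F(x),$$

where

$$F(x)\equiv\max\Big\{f_i(x)=\sum_{j=1}^{\ell}f_{ij}(x)\ ;\ i=1,\dots,m\Big\},\qquad C\equiv\{x\in R^n\ ;\ h(x)\le0\}.$$

All functions are finite and convex on $R^n$. Throughout, $C$ is bounded and $h$ is negative somewhere. Each $f_{ij}$ is LFS (locally finitely subdifferentiable): on any ball, only finitely many subgradient sets occur at its points of nondifferentiability. A function $F$ with such a representation is an *admissible objective*. By a *differentiable objective* we mean a single differentiable convex function, with $m=\ell=1$.

Theorem 4.7 of [1] states that the limit of a convergent run is stationary if the constraints are continuously differentiable. Section 5 of [1] gives a wedge in $R^3$ on which the conclusion fails. We ask what lies between these two results: which singularities of a feasible set can trap the algorithm?

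Earlier work gives examples of jamming and ways to prevent it. Wolfe [10] gave an example for a feasible direction method of Zoutendijk [12]. Examples for unconstrained nonsmooth descent are due to Dem'yanov and Malozemov [4] and Wolfe [11], and Asl and Overton [2] analyze the failure of the gradient method on a family of piecewise linear functions. Mifflin [8] and Grimmer and Jia [7] handle nonsmooth constraints by collecting their subgradients at nearby points. Greenstein and Hallak [6] use randomized feasible directions. We leave the algorithm unchanged and classify the boundary points. We know of no earlier necessary and sufficient condition of this kind.

We write $(x,y)$ for the inner product, $B$ for the closed unit ball, $\sigma_Q$ for the support function of $Q$, and $\mathrm{Nr}(Q)$ for the shortest vector in a compact convex set $Q$. Standard facts of convex analysis are taken from [9]. Convergence of compact sets is in the Hausdorff metric.

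Fix positive tolerances $\varepsilon,\mu,\eta$. Following [1], let

$$G_{ij}(x)\equiv\{x\}\cup\{y\ ;\ \|y-x\|\le\eta,\ f_{ij}\text{ is not differentiable at }y\},$$

$$T(x)\equiv\mathrm{Conv}\bigcup\Big\{\sum_j\partial f_{ij}(G_{ij}(x))\ ;\ f_i(x)\ge F(x)-\varepsilon\Big\},$$

where $\partial f(G)$ is the union of the sets $\partial f(y)$, $y\in G$. For $x\in C$, put $S(x)\equiv\mathrm{Conv}(T(x)\cup\partial h(x))$ if $h(x)\ge-\mu$, and $S(x)\equiv T(x)$ otherwise. Let $g(x)\equiv\mathrm{Nr}(S(x))$. The point $x$ is *stationary* if $g(x)=0$. A nonstationary point is not optimal [1, Theorem 2.2].

We call the objective *steady* at $x_*$ if $T$ is continuous at $x_*$. A differentiable objective is steady everywhere. In general, steadiness can fail only when $x_*$ lies exactly on a threshold set by $\varepsilon$ or $\eta$ (Remark 4.1).

Our main result, Theorem 3.1, shows that the tangent cone at a point decides whether some admissible objective, or some steady one, jams there. The next section develops the geometry needed to state it.

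## 2. Centered and Noncentered Cones

Let $K\ne R^n$ be a closed convex cone with nonempty interior, and let $K^*\equiv\{y\ ;\ (y,x)\ge0\text{ for all }x\in K\}$. A *normal* at $u\in\partial K$ is a unit vector $\nu\in K^*$ with $(\nu,u)=0$. Thus normals point inward. Define

$$\phi(z)\equiv\min\{(\nu,z)\ ;\ \nu\in K^*,\ \|\nu\|=1\}.$$

This function is concave and 1-Lipschitz, and it is positive exactly on $\operatorname{int}K$. There it is the distance to $\partial K$, and the boundary points nearest to $z$ are the points $z-\phi(z)\nu$ with $\nu$ a minimizer.

The *medial axis* $M(K)$ is the set of interior points having more than one nearest boundary point. We call $K$ *acute* if $K\subset K^*$, and *centered* if

$$M(K)\subset K^*.$$

Acute cones and half-spaces are centered. So is every circular cone, however flat (Section 6).

The first lemma says that in a centered cone a normal ray keeps its foot as nearest boundary point until it enters $K^*$. Its use of integral curves comes from Federer [5, Theorem 4.8].

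**Lemma 2.1** Let $K$ be centered, let $\nu$ be a normal at $u\in\partial K$, and suppose $z=u+r\nu\notin K^*$ with $r\ge0$. Then $(\nu',z)>r$ for every unit vector $\nu'\in K^*$ other than $\nu$. In particular, a boundary point outside $K^*$ has only one normal.

*Proof:* On the open set $\Omega=\operatorname{int}K\setminus K^*$ the minimizer defining $\phi$ is unique. Hence $\phi$ is continuously differentiable there, and its gradient is that minimizer.

For $y\in\Omega$, Peano's theorem gives a maximal forward solution in $\Omega$ of $\dot\gamma=\nabla\phi(\gamma)$, $\gamma(0)=y$. It has unit speed, and $\phi(\gamma(t))=\phi(y)+t$. Since $\phi$ is 1-Lipschitz, $\gamma$ is straight: $\gamma(t)=y+t\nabla\phi(y)$. Since $\phi$ increases, $\gamma$ can end only by reaching $K^*$. The ray then stays in $K^*$, because $\nabla\phi(y)\in K^*$. Therefore, for $t\ge0$,

$$\phi(y+t\nabla\phi(y))=\phi(y)+t\quad\text{whenever } y+t\nabla\phi(y)\notin K^*.\tag{2.1}$$

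As $z\notin K^*$, also $u\notin K^*$. Choose $y_j\in\Omega$ with $y_j\to u$ and $\nabla\phi(y_j)\to\bar\nu$. By (2.1), $\phi(u+t\bar\nu)=t$ whenever $t\ge 0$ and $u+t\bar\nu\notin K^*$. For small $t>0$ this gives $t\le(\nu,u+t\bar\nu)=t(\nu,\bar\nu)$, so $\nu=\bar\nu$. The same holds for every normal at $u$, which proves the case $r=0$.

If $r>0$, then $\phi(z)=r=(\nu,z)$. Thus $z\in\Omega$ and $\nu$ is the unique minimizer at $z$. ∎

**Corollary 2.2** A centered cone that contains a line is a half-space.

*Proof:* Let $\pm e\in K$ with $e\ne0$. Then $e\notin K^*$, and every unit vector of $K^*$ is a normal at $e$. By Lemma 2.1, $K^*$ is a ray. ∎

A *smooth pair* consists of unit vectors $u_0,u_1\in\partial K$ such that each $u_i$ has exactly one normal $\nu_i$, and $\nu_0\ne\nu_1$.

**Lemma 2.3**

a) If $K$ is not centered, there are a smooth pair, a number $r>0$ and a point $z\notin K^*$ with $z=u_0+r\nu_0=u_1+r\nu_1$.

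b) If $n\ge3$ and $K$ is centered, but is neither acute nor a half-space, there are a smooth pair and $v\in-K$ with $(v,u_0)>0$ and $(v,u_1)>0$.

*Proof:* a) Take $z\in M(K)\setminus K^*$ and two nearest boundary points $u_i=z-r\nu_i$, where $r=\phi(z)$. They are nonzero since $z\notin K^*$, and $\|u_i\|^2=\|z\|^2-r^2$. After scaling, both are unit vectors. Any normal $\nu$ at $u_i$ satisfies $r\le(\nu,z)=r(\nu,\nu_i)$, so $\nu=\nu_i$.

b) As $K$ is not acute, there are $v\in-K$ and $y\in\operatorname{int}K$ with $(v,y)>0$. Each boundary point $u$ with $(v,u)>0$ is outside $K^*$, and so has only one normal. Suppose all these points have the same normal $\nu$. (If there are no such points, let $\nu$ be any unit vector of $K^*$.)

Choose $e\ne0$ orthogonal to $v$ and $\nu$. Both $(v,\cdot)$ and $(\nu,\cdot)$ are positive on the line through $y$ with direction $e$, so this line misses $\partial K$. It therefore lies in $K$, and $\pm e\in K$. This contradicts Corollary 2.2. ∎

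## 3. The Algorithm

Starting from $x_0\in C$, the algorithm of [1] repeats two steps.

**Step 1** Compute $g_k=g(x_k)$. If $g_k=0$, stop.

**Step 2** Let $x_{k+1}=x_k-t_kg_k$ minimize $F$ over the feasible points of the ray $\{x_k-tg_k\ ;\ t\ge0\}$.

We say that the algorithm *jams at* $x_*$ if $x_*$ is nonstationary and is a cluster point of some infinite run. By Lemma 4.3 below, such a run converges to $x_*$, and $x_*\in\partial C$. The *tangent cone* at $x_*$ is the closure of $\bigcup_{\tau>0}(C-x_*)/\tau$.

**Theorem 3.1** Let $x_*\in\partial C$ have tangent cone $K$.

a) The algorithm jams at $x_*$ for some admissible objective that is steady at $x_*$ if and only if $K$ is not centered. The objective can then be chosen polyhedral.

b) The algorithm jams at $x_*$ for some admissible objective if and only if $n\ge3$ and $K$ is neither acute nor a half-space.

c) Suppose $h$ is the signed distance to $\partial C$. The algorithm jams at $x_*$ for some differentiable objective if and only if $K$ is not centered. If moreover $C$ agrees with $x_*+K$ near $x_*$, the objective can be chosen linear.

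**Remark 3.1** The iterates depend on the tolerances and on the function $h$ chosen to describe $C$. The criteria in a) and b) depend on neither. By a), a centered cone excludes jamming for differentiable objectives with any $h$. For such objectives we prove the converse only for the signed distance.

**Corollary 3.2** Suppose the algorithm never jams at a point where the objective is steady. Then $C$ has a unique supporting hyperplane at all but countably many boundary points.

*Proof:* At an exceptional point the tangent cone is centered and is not a half-space. By Corollary 2.2 it contains no line, so its dual has nonempty interior. The duals at distinct points of $C$ have disjoint interiors. ∎

The next section proves the "only if" statements of Theorem 3.1, and Section 5 proves the rest.

## 4. Proof of Convergence

The first lemma is essentially Lemmas 4.2 and 4.4 of [1]. We include the argument to show that it needs no smoothness of $h$.

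**Lemma 4.1** Let $x_*\in C$ and $\delta>0$. For all $x\in C$ near $x_*$,

$$S(x)\subset S(x_*)+\delta B\qquad\text{and}\qquad\partial F(x_*)\subset T(x)+\delta B.$$

*Proof:* Only finitely many nonsingleton subgradient sets $D$ of $f_{ij}$ occur within distance $\eta+1$ of $x_*$. Suppose $D$ occurs within distance $\eta$ of points arbitrarily near $x_*$. Since $\partial f_{ij}$ has a closed graph, $D\subset\partial f_{ij}(y)$ for some $y$ with $\|y-x_*\|\le\eta$, and then $y\in G_{ij}(x_*)$. The maps $\partial f_{ij}$ and $\partial h$ are upper semicontinuous. Also, a function excluded by the $\varepsilon$ or $\mu$ test at $x_*$ is excluded nearby. These facts give the first inclusion.

If $f_{ij}$ is not differentiable at $x_*$, then $x_*\in G_{ij}(x)$ for $x$ near $x_*$. Otherwise $\partial f_{ij}(x)\to\{\nabla f_{ij}(x_*)\}$. Every $f_i$ with $f_i(x_*)=F(x_*)$ passes the $\varepsilon$ test nearby. The sum and maximum rules for subgradients now give the second inclusion. ∎

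**Remark 4.1** Suppose no $f_i(x_*)$ equals $F(x_*)-\varepsilon$, and no set $\{y\ ;\ \partial f_{ij}(y)=D\}$ with $D$ a nonsingleton lies at distance exactly $\eta$ from $x_*$. Then the indices $i$ and the sets $D$ that enter $T(x)$ are constant near $x_*$. Each remaining term $\partial f_{ij}(x)$ either tends to $\{\nabla f_{ij}(x_*)\}$ or lies ever closer to the included set $\partial f_{ij}(x_*)$. Hence the objective is steady at $x_*$.

**Lemma 4.2** Let $x_*\in C$ be nonstationary and put $v=g(x_*)$. There are $\kappa>0$ and an open ball $U$ about $x_*$ such that, for all $x\in U\cap C$, $y\in U$ and $s\in\partial F(y)$,

$$\|g(x)\|\ge\|v\|/2,\qquad(v,g(x))\ge\kappa\|g(x)\|,\qquad(s,g(x))\ge\kappa\|g(x)\|.$$

*Proof:* We have $(v,\cdot)\ge\|v\|^2$ on $S(x_*)$. By Lemma 4.1, near $x_*$ the vector $g(x)$ is bounded and satisfies $(v,g(x))\ge\|v\|^2/2$. This gives the first two inequalities.

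By the same lemma and upper semicontinuity of $\partial F$, we can shrink $U$ so that $\partial F(y)\subset T(x)+(\|v\|/4)B$. Then

$$(s,g(x))\ge\|g(x)\|^2-\tfrac14\|v\|\,\|g(x)\|\ge\tfrac14\|v\|\,\|g(x)\|.\qquad∎$$

The next lemma is a standard finite length argument.

**Lemma 4.3** Let the nonstationary point $x_*$ be a cluster point of an infinite run. Then $x_k\to x_*$ and, for large $k$,

$$x_k\in\partial C,\qquad(v,x_k-x_*)\ge\kappa\|x_k-x_*\|>0.$$

*Proof:* Along the polygonal path through the iterates, $F$ is nonincreasing with limit $F(x_*)$. Let $2\delta$ be the radius of $U$. Choose $k$ with $\|x_k-x_*\|<\delta$ and $F(x_k)-F(x_*)<\kappa\delta$.

From $x_k$ on, while the path stays in $U$, the value of $F$ falls by at least $\kappa$ per unit length. The remaining path therefore has length less than $\delta$, never leaves $U$, and converges to $x_*$.

At the end of each of these steps, $F$ is still strictly decreasing along the ray, so the step ends on $\partial C$. Strict decrease also gives $x_k\ne x_*$. Finally, sum the inequalities $(v,x_j-x_{j+1})\ge\kappa\|x_j-x_{j+1}\|$ over $j\ge k$. ∎

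We can now show that, for a steady objective at a centered cone, every late step of a jamming run would have to shorten $g_k$ by a fixed amount.

**Theorem 4.4** Suppose the algorithm jams at $x_*$, and let $K$ be the tangent cone there. Then $n\ge3$, and $K$ is neither acute nor a half-space. If the objective is steady at $x_*$, then $K$ is not centered.

*Proof:* Translate so that $x_*=0$, and let $k$ be large. Since $\partial h(0)\subset S(0)$, the derivative of $h$ at $0$ in the direction $-v$ is negative. Thus $-v\in\operatorname{int}K$. By the Slater condition, $\partial h(0)\subset-K^*\setminus\{0\}$.

We use the following fact, here and in Section 5:

(N) If $y_k\in\partial C\setminus\{0\}$, $y_k\to0$, $y_k/\|y_k\|\to u$, and $a_k\in\partial h(y_k)$ tends to $a$, then $u\in\partial K$ and $-a/\|a\|$ is a normal at $u$.

Indeed, $a\in\partial h(0)$ and $u\in K$, so $(a,u)\le0$. The subgradient inequality gives $(a_k,y_k)\ge h(y_k)-h(0)=0$, so $(a,u)\ge0$.

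Write

$$g_k=\lambda_kc_k+(1-\lambda_k)a_k,\qquad c_k\in T(x_k),\quad a_k\in\partial h(x_k),\quad0\le\lambda_k\le1,$$

and choose $b_k\in\partial h(x_{k+1})$. Minimality of $g_k$ and the equations $h(x_k)=h(x_{k+1})=0$ give

$$(g_k,c_k)\ge\|g_k\|^2,\qquad(g_k,a_k)\ge\|g_k\|^2,\qquad(g_k,b_k)\le0.\tag{4.1}$$

By Lemmas 4.2 and 4.3, $\kappa t_k\|g_k\|\le(v,x_k-x_{k+1})\le\|v\|\,\|x_k\|$. Hence $t_k/\|x_k\|$ is bounded.

Since $\|g_k\|$ is bounded below, there is a subsequence of indices $k$ along which

$$\liminf\,(\|g_{k+1}\|-\|g_k\|)\ge0.\tag{4.2}$$

Refine it so that $g_k,\lambda_k,c_k,a_k,b_k$ tend to $g\neq 0,\lambda,c,a,b$, and

$$x_k/\|x_k\|\to u,\qquad x_{k+1}/\|x_{k+1}\|\to u',\qquad t_k/\|x_k\|\to t.$$

Then $u-tg=\rho u'$ for some $\rho\ge0$, and $(v,u)$ and $(v,u')$ are positive. By (N), $\nu=-a/\|a\|$ and $\nu'=-b/\|b\|$ are normals at $u$ and $u'$. By (4.1), $(g,\nu)<0\le(g,\nu')$, so $\nu\ne\nu'$.

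It follows that $K$ is not a half-space, and in particular $n\ge2$. Since $(-v,u)<0$, $K$ is not acute. If $n=2$, then $-v$ is a positive combination of the two unit vectors in $\partial K$, so at most one of them has a positive product with $v$. This forces $u=u'$ and hence $\nu=\nu'$, which is false. Thus $n\ge3$.

Now suppose that the objective is steady and $K$ is centered. Write $g=\lambda c-\omega\nu$, where $\omega=(1-\lambda)\|a\|\ge0$, and consider

$$z=u+t\omega\nu=\rho u'+t\lambda c.$$

The first expression shows that $z\ne0$. The second shows that $(v,z)\ge0$, because $c\in T(0)$. As $-v\in\operatorname{int}K$, we conclude that $z\notin K^*$. Lemma 2.1 gives $t\lambda(c,\nu')=(z,\nu')>t\omega$. Therefore $t>0$ and

$$\lambda(c,\nu')>\omega\ge0.\tag{4.3}$$

In particular $\lambda>0$. Since $\|g\|^2=\lambda(g,c)+(1-\lambda)(g,a)$, (4.1) yields $(g,c)=\|g\|^2$. Hence

$$\omega^2=\|\lambda c-g\|^2=\lambda^2\|c\|^2-(2\lambda-1)\|g\|^2\ge\lambda^2(\|c\|^2-\|g\|^2).$$

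With (4.3), this shows that $p=c-(c,\nu')\nu'$ satisfies

$$\|p\|^2=\|c\|^2-(c,\nu')^2<\|g\|^2.$$

Moreover $p=c+\theta b$ with $\theta>0$. By steadiness there are $c_k'\in T(x_{k+1})$ tending to $c$. The points $(c'_k+\theta b_k)/(1+\theta)$ lie in $S(x_{k+1})$, so along our subsequence $\limsup\|g_{k+1}\|\le\|p\|<\|g\|$. This contradicts (4.2). ∎

## 5. Proof of Non Convergence

Let $x_*=0\in\partial C$, and let $u_0,u_1$ be a smooth pair of its tangent cone $K$. Write $i'=1-i$. We construct runs that zigzag in the span $\Pi$ of $u_0$ and $u_1$.

Since $\nu_i$ is not a normal at $u_{i'}$, we have

$$(\nu_i,u_{i'})>0.\tag{5.1}$$

Thus $\Pi$ is a plane, and $K\cap\Pi$ is the angle spanned by $u_0,u_1$. Their strictly positive combinations lie in $\operatorname{int}K$, since they have no common normal. The sets $C/\tau$ lie in $K$, increase as $\tau\downarrow0$, and eventually contain any given compact subset of $\operatorname{int}K$.

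Define

$$\Gamma_i\equiv\{x\in\Pi\cap\partial C\ ;\ (x,u_i-u_{i'})>0\}.$$

For small $\tau>0$, the segment joining the two points $\tau(u_i\pm u_{i'}/2)$ meets $\Gamma_i$. So $\Gamma_i$ has points arbitrarily near $0$. By (N), as $x\to0$ in $\Gamma_i$,

$$x/\|x\|\to u_i,\qquad-a/\|a\|\to\nu_i\quad\text{uniformly for }a\in\partial h(x),\tag{5.2}$$

while $\|a\|$ stays between two positive constants.

Let $W$ be a cube of positive side in $\Pi^\perp$, centered at $0$. The function $\sigma_W$ is polyhedral, hence LFS. Its subgradient sets lie in $W$, and equal $W$ on $\Pi$. Adding it to the objective will keep the search directions in $\Pi$.

**Lemma 5.1** Let $F$ be admissible, with all functions in its maximum equal at $0$. Suppose $T(0)\cap K^*=\emptyset$, and suppose that for $i=0,1$:

1. For $x\in\Gamma_i$ near $0$, $T(x)=Q_i(x)+W$, where the compact convex sets $Q_i(x)$ tend to a set $Q_i$ as $x\to0$.
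2. The function $(u_i,\cdot)$ has a unique minimizer on $Q_i$, of the form $z_i=u_i+r_i\nu_i$ with $r_i\ge0$.

Then for small $\alpha>0$ the algorithm with objective $\alpha F$ jams at $0$. Every run started in $\Gamma_0$ near enough to $0$ alternates between $\Gamma_0$ and $\Gamma_1$, with $\|x_{k+1}\|\le\|x_k\|/2$.

*Proof:* For $\alpha\le1$ and $x$ near $0$, the objective $\alpha F$ has the set $\alpha T(x)$ in place of $T(x)$. The origin is nonstationary, since $T(0)$ misses $K^*$ and $\partial h(0)\subset-K^*\setminus\{0\}$.

At $x\in\Gamma_i$ the search direction is a positive multiple of $-d$, where

$$d=\mathrm{Nr}\big(\mathrm{Conv}(T(x)\cup\partial h(x)/\alpha)\big)=\lambda(q+w)+(1-\lambda)a/\alpha,\tag{5.3}$$

with $q\in Q_i(x)$, $w\in W$, $a\in\partial h(x)$ and $0\le\lambda\le1$. We claim that $d\to u_i$, $\lambda\to1$ and $w\to0$ as $(\alpha,x)\to(0,0)$.

The choices $q\to z_i$, $w=0$ and $1-\lambda=\alpha r_i/\|a\|$ give points of the convex hull tending to $u_i$. Hence $\limsup\|d\|\le1$. In (5.3), therefore, $(1-\lambda)/\alpha$ is bounded and $\lambda\to1$. Along any sequence on which all terms converge, the limit of $d$ is

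$$\bar d=\bar q+\bar w-\bar\omega\nu_i,\qquad\bar q\in Q_i,\quad\bar w\in W,\quad\bar\omega\ge0.$$

Now $1\ge\|\bar d\|\ge(u_i,\bar d)=(u_i,\bar q)\ge(u_i,z_i)=1$. So $\bar d=u_i$ and $\bar q=z_i$, whence $\bar w=(\bar\omega-r_i)\nu_i$. Taking the product with $u_{i'}$ and using (5.1) gives $\bar w=0$. This proves the claim.

For small $\alpha$ and $x$, then, $\lambda>0$ and $w$ is in the relative interior of $W$. Varying $w$ in (5.3) shows that the shortest vector $d$ is orthogonal to $\Pi^\perp$. As $d$ is near $u_i$,

$$d=A(u_i-\rho u_{i'}),\qquad\tfrac12\le A\le2,\quad|\rho|\le\tfrac14.\tag{5.4}$$

Fix such an $\alpha$. Let $x\to0$ in $\Gamma_i$ along a sequence on which $A$ and $a$ converge and $\rho\to\bar\rho$. The inequality $(d,a)\ge\alpha\|d\|^2$, together with (5.1) and (5.2), gives $\bar\rho>0$. The point $u_i-t(u_i-\bar\rho u_{i'})$ is thus in $\operatorname{int}K$ for $0<t<1$ and outside $K$ for $t>1$. Consequently the last feasible point $x^+$ of the ray from $x$ along $-d$ satisfies

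$$x^+/\|x\|\to\bar\rho\,u_{i'}.$$

Every sequence tending to $0$ in $\Gamma_i$ has a subsequence of this kind. Hence $x^+\in\Gamma_{i'}$ and $\|x^+\|\le\|x\|/2$ for all $x\in\Gamma_i$ near $0$. By Lemma 4.2 the objective strictly decreases from $x$ to $x^+$, so $x^+$ is the next iterate. ∎

*Proof of Theorem 3.1 a):* Suppose $K$ is not centered, and take $z,u_0,u_1$ from Lemma 2.3 a). Choose $W$ so small that $z+W$ misses $K^*$, and let

$$F(x)=(z,x)+\sigma_W(x).$$

Then $T(x)=z+W$ for $\|x\|\le\eta$, so this polyhedral objective is steady at $0$. Lemma 5.1 applies with $Q_i(x)=\{z\}$. ∎

*Proof of Theorem 3.1 b):* By a), we may assume that $K$ is centered. Take $v,u_0,u_1$ from Lemma 2.3 b). We place two kinks of the objective at distance exactly $\eta$ from $0$, so that the algorithm sees them alternately. Put

$$c=\frac{2(u_0+u_1)}{1+(u_0,u_1)},\qquad y_i=\eta\,\frac{u_i-u_{i'}}{\|u_0-u_1\|}.$$

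Then $(u_i,c)=2$, $(v,c)>0$, and $(y_i,c)=0<(y_i,u_i)$.

Let $Q_i\subset\Pi$ be a lens, the intersection of two discs, with tips $u_i$ and $c$. As the lens shrinks to a segment, its normal cones at the tips open out to half-planes. For thin lenses and small $W$, therefore:

- $u_i$ is the unique minimizer of $(u_i,\cdot)$ on $Q_i$;
- $c$ maximizes $(x-y_i,\cdot)$ on $Q_i$ for all $x$ near $0$;
- $(v,\cdot)>0$ on $Q_i+W$.

Define

$$F(x)=\max_{i=0,1}\{\sigma_{Q_i}(x-y_i)+\sigma_W(x)\}.$$

A lens is strictly convex in $\Pi$. So $\sigma_{Q_i}(x-y_i)$ is differentiable except on $y_i+\Pi^\perp$, where its subgradient set is $Q_i$. It is thus LFS, and near $0$ it equals $(c,x)$.

By (5.2), points $x\in\Gamma_i$ near $0$ satisfy $\|x-y_i\|<\eta<\|x-y_{i'}\|$. Since $c\in Q_i$, these points have $T(x)=Q_i+W$. The set $T(0)=\mathrm{Conv}(Q_0\cup Q_1)+W$ misses $K^*$, because $(v,\cdot)>0$ on it and $-v\in K$. Lemma 5.1 applies with $r_i=0$. ∎

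For part c) we use a theorem of Azagra and Mudarra [3, Theorem 1.10].

**Lemma 5.2** Let $E\subset R^n$ be compact, let $f:E\to R$, and let $G:E\to R^n$ be continuous. Suppose $f(x)-f(y)\ge(G(y),x-y)$ for all $x,y\in E$, with equality only if $G(x)=G(y)$. Then some continuously differentiable convex function on $R^n$ has values $f$ and gradients $G$ on $E$.

*Proof of Theorem 3.1 c):* The signed distance is $h(x)=\max\{(a,x)-\sigma_C(a)\ ;\ \|a\|=1\}$. At a boundary point, $\partial h(x)$ is the convex hull of the outward unit normals of $C$. By (5.2), $\partial h(x)\to\{-\nu_i\}$ as $x\to0$ in $\Gamma_i$.

With $z$ and $W$ as in part a), apply Lemma 5.1 to $(z,x)+\|x\|^2+\sigma_W(x)$, taking $Q_i(x)=\{z+2x\}$. We obtain $\alpha$ and a run $x_k\to0$ in $\Pi$. Its vectors (5.3) are

$$d_k=\lambda_kc_k+(1-\lambda_k)a_k/\alpha,\qquad c_k=z+2x_k+w_k.$$

We first show that $w_k$ converges. Along the indices of parity $i$, $d_k$ tends to

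$$d^i=\mathrm{Nr}\big(\mathrm{Conv}((z+W)\cup\{-\nu_i/\alpha\})\big).$$

Any cluster point $(\lambda,w)$ of $(\lambda_k,w_k)$ along these indices satisfies $d^i=\lambda(z+w)-(1-\lambda)\nu_i/\alpha$. The product with $u_i$ gives $\lambda=(d^i,u_i)$, which is positive by (5.4). The equation then determines $w$; call it $w^i$.

Reflection in the hyperplane $(u_0-u_1)^\perp$ fixes $z$ and every point of $\Pi^\perp$. It exchanges $u_0$ with $u_1$, hence $\nu_0$ with $\nu_1$, and hence $d^0$ with $d^1$. It follows that $w^0=w^1$, so $c_k\to c_*=z+w^0\notin K^*$.

On $E=\{0,x_0,x_1,\dots\}$ put $f(x)=(z,x)+\|x\|^2$, $G(x_k)=c_k$ and $G(0)=c_*$. Then $G$ is continuous. Since $E\subset\Pi$ and $W\subset\Pi^\perp$,

$$f(x)-f(y)-(G(y),x-y)=\|x-y\|^2\qquad(x,y\in E).$$

Let $F$ be the extension given by Lemma 5.2, and use the objective $\alpha F$. The new set $S(x_k)$ lies in the old one and still contains $\alpha d_k$, so the direction at $x_k$ is unchanged. The origin is nonstationary because $c_*\notin K^*$. By Lemma 4.2, for large $k$ the line search again ends at $x_{k+1}$. A tail of the sequence is therefore a run that jams at $0$.

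If $C$ agrees with $K$ near $0$, omit the term $\|x\|^2$. For large $k$ of parity $i$, the point $x_k$ lies on the ray through $u_i$. Then $\partial h(x_k)=\{-\nu_i\}$ and $c_k=c_*$, so we may take $F(x)=(c_*,x)$. ∎

**Remark 5.1** These runs lie in a plane. We do not claim that jamming occurs from an open set of starting points.

## 6. Some Cones and a Non Convergent Example

The wedge in [1, Section 5] contains a line, so by Corollary 2.2 it is not centered. More generally, for $n\ge3$ a polyhedral cone other than a half-space is centered only if it is acute. Indeed, such a centered cone contains no line, and its extreme rays have several normals, so they lie in $K^*$ by Lemma 2.1. For curved cones the two notions differ.

**Theorem 6.1** Let $n\ge3$ and $A_1\ge\dots\ge A_{n-1}>0$. The cone

$$K=\Big\{(y,\zeta)\in R^{n-1}\times R\ ;\ \zeta\ge\big(\textstyle\sum_jy_j^2/A_j^2\big)^{1/2}\Big\}$$

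is acute if and only if $A_1\le1$. It is centered if and only if

$$A_1^2\le1+2A_{n-1}^2.$$

*Proof:* The dual cone is given by $\zeta\ge(\sum A_j^2y_j^2)^{1/2}$, which proves the first statement.

Let $J=\mathrm{diag}(A_1^{-2},\dots,A_{n-1}^{-2},-1)$. The normal at a nonzero boundary point $u=(y,\zeta)$ is a positive multiple of $-Ju$. The apex has several normals, so it is nearest to no interior point. Every interior point is thus $z(u,s)=u-sJu$, where $u\ne0$ is a nearest boundary point and $s>0$.

For $u'\in\partial K$, the equations $(u,Ju)=(u',Ju')=0$ give

$$\|u'-z(u,s)\|^2-\|u-z(u,s)\|^2=\big(u'-u,\,(I-sJ)(u'-u)\big).\tag{6.1}$$

Put $s_0=A_{n-1}^2$. For $s<s_0$ the form in (6.1) is positive definite. So every point of $M(K)$ has $s\ge s_0$, and lies in $z(u,s_0)+K^*$.

For $s=s_0$ the form is positive semidefinite. The open ball about $z(u,s_0)$ with $u$ on its boundary therefore misses $\partial K$. It contains the interior points $z(u,s)$ with $s$ small, so it lies in $K$. If $y_{n-1}\ne0$, changing the sign of $y_{n-1}$ gives a second nearest point, and $z(u,s_0)\in M(K)$.

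Since $K^*$ is closed, $K$ is centered exactly when all the points $z(u,s_0)$ lie in $K^*$. This means that, for all $y$,

$$\sum_j(A_j^2-s_0)^2\,\frac{y_j^2}{A_j^2}\le(1+s_0)^2\sum_j\frac{y_j^2}{A_j^2},$$

which is equivalent to $A_1^2-s_0\le1+s_0$. ∎

All three cases of Theorem 3.1 thus occur in $R^3$:

| $(A_1,A_2)$ | Cone | Jamming at the apex |
|---|---|---|
| $(1,1)$ | acute | impossible for every admissible objective |
| $(3,3)$ | centered, not acute | possible, but only if the objective is not steady there |
| $(3,1)$ | not centered | possible for a steady objective |

**Example 6.1** A weighted distance bound in a planar location problem gives the cone $\zeta\ge\beta\|y\|_p$, where $y\in R^2$ and $\beta>0$. For $p=2$ it is centered for every $\beta$. For $1\le p<2$, which covers the other exponents used in [1], it is centered if and only if $\beta\ge1$.

If $\beta\ge1$, the cone lies in the self-dual cone $\zeta\ge\|y\|$, and so is acute. If $\beta<1$, the boundary point $u=(1,0,\beta)$ has a negative product with $(-1,0,\beta)$, so $u\notin K^*$. It has a normal along $(-\beta,0,1)$. Were the cone centered, Lemma 2.1 would give an inscribed ball touching at $u$ with its center on that normal. The section $\zeta=\beta$ would then be a disc of positive radius through $(1,0)$ inside the unit $\ell_p$ ball. No such disc exists for $p<2$.

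**Example 6.2** We close with a linear objective that jams at an isolated singular point of the boundary. Writing points as $(\xi_1,\xi_2,\xi_3)$, let

$$F=2\xi_1+5\xi_3,\qquad h=\max\Big\{\tfrac{245}{54}\Big(\sqrt{\xi_1^2+9\xi_2^2}-3\xi_3\Big),\ \xi_3-6\Big\}.$$

At the points $\tau(12,\pm3,5)$ with $0<\tau\le1$, we have $h=0$ and $\nabla h=\tfrac{49}{54}(4,\pm9,-15)$. The vector

$$(12,\pm9,5)=4\,(2,0,5)+(4,\pm9,-15)$$

is a positive combination of $\nabla F$ and $\nabla h$, and its product with each is $49$. It is therefore a positive multiple of $g$. The line search ends at

$$\tau(12,\pm3,5)-\tfrac\tau2(12,\pm9,5)=\tfrac\tau2(12,\mp3,5).$$

Starting from $(12,3,5)$, the algorithm thus generates $x_k=2^{-k}(12,\,3(-1)^k,\,5)$ for all tolerances. The values $F(x_k)$ tend to $0$, whereas the minimum is $-6$, attained at $(-18,0,6)$.
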